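\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Optimality of the Kautz-Singleton Construction in Probabilistic Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-adaptive recovery of $d$ random defective items among $N$. Inan, Kairouz, Wootters and \"Ozg\"ur proved that the Kautz-Singleton construction solves this problem with $O(d\log N)$ tests when $d=\Omega(\log^2N)$. We give a proof of their theorem that takes three short paragraphs and uses only polynomial interpolation and the union bound. It shows that a Reed-Solomon code of length $n$ over $\F_q$ yields an error probability of at most $N(d/q)^n$. This bound is stronger than the original one and extends the result to $d=\Omega(\log N)$. The same argument handles noisy tests. A small refinement recovers the leading constant $1/\ln 2$ recently obtained by Tran and Scarlett, and does so for an arbitrary number of items, a case they left open.
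\end{abstract}

\section{Introduction}

In group testing, a population of $N$ items contains $d$ defective ones, which have to be found by testing pools of items. A test reveals only whether its pool contains a defective. The aim is to use as few tests as possible. The problem goes back to Dorfman's work on blood screening \cite{dorfman}, and the survey \cite{survey} describes its later uses in biology, communications and computing.

\subsection{Non-adaptive probabilistic group testing}

A non-adaptive scheme fixes all of its $t$ pools in advance. In the \emph{combinatorial} problem it must succeed for every defective set. For this problem Kautz and Singleton \cite{ks} built a scheme with $O(d^2\log_d^2N)$ tests from Reed-Solomon (RS) codes. In the \emph{probabilistic} problem the defective set is uniformly random, and a vanishing probability of error is tolerated. Since $t$ tests have at most $2^t$ outcomes, $\Omega(d\log N)$ tests are needed when $d\le N^{\theta}$ for a fixed $\theta<1$. Random designs attain this order \cite{survey}.

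Inan, Kairouz, Wootters and \"Ozg\"ur \cite{ikwo} showed that the deterministic Kautz-Singleton construction attains it too. Their main result \cite[Theorem 1]{ikwo} is the following. Let $\delta>0$ and $d=\Omega(\log^2N)$, and use an RS code with alphabet size $q=c_1d$, where $c_1\ge4$, and length $n=(1+\delta)\log N$. Then the cover decoder has error probability
\begin{equation}\label{eq:old}
P_e\le N^{-\Omega(\log q)}+N^{-\delta}.
\end{equation}
Their proof studies the roots of a product of $d$ random polynomials. It combines a bound of Hartman and Raz \cite{hr} on the number of polynomials with a given number of roots, a Bernstein inequality for sampling without replacement \cite{bm}, and a bijective argument showing that the root set is uniform given its size.

\subsection{Our contributions}

We prove \eqref{eq:old} without any of these three ingredients. A non-defective polynomial causes an error only if, at each of the $n$ evaluation points, some defective polynomial agrees with it. We take a union bound over \emph{which defective is responsible for which point}. There are $d^n$ possibilities, and each has probability at most $q^{-n}$. Hence
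\[
P_e\le N(d/q)^n .
\]
The complete proof is in Appendix~\ref{app:noiseless}. The first term of \eqref{eq:old} disappears, and so does the hypothesis $d=\Omega(\log^2N)$.

The noisy theorem of \cite{ikwo} follows from the same estimate, with better constants. With a few more lines we also obtain $(1/\ln2+\varepsilon)\,d\log_2N$ tests for every population size $N$. Tran and Scarlett \cite{ts} proved this when $N$ is a power of $q$ and $d=\Omega(\log^2N)$.

\subsection{Outline}

Section~\ref{sec:model} fixes the model and the construction. Section~\ref{sec:main} states the noiseless and noisy theorems, and Section~\ref{sec:sharp} states the refinement. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{System Model and Basic Definitions}\label{sec:model}

The defective set $S$ is a uniformly random $d$-element subset of the $N$ items, with $1\le d<N$. In the \emph{noiseless} model a test is positive exactly when it contains an element of $S$. In the \emph{noisy} model each of these outcomes is flipped with probability $p\in(0,1/2)$, independently of $S$ and of the other flips. A decoder computes an estimate $\hat S$ from the outcomes, and its error probability is $P_e=\Pr(\hat S\ne S)$.

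\subsection{Disjunctiveness}

An item $g\notin S$ is \emph{covered} by $S$ if every test containing $g$ also contains an element of $S$. A design is $d$-\emph{disjunct} if no $d$-element set covers another item. The probabilistic problem requires this only for most sets.

The \emph{cover decoder}, also called COMP, outputs the items all of whose tests are positive. In the noiseless model it never misses a defective. It therefore fails exactly when some $g\notin S$ is covered by $S$.

\subsection{Kautz-Singleton Construction}

Let $q$ be a prime power, let $1\le k\le n\le q$, and fix a set $\Psi\subseteq\F_q$ of $n$ evaluation points. The items are the $N=q^k$ polynomials over $\F_q$ of degree less than $k$. There is one test for each pair $(\alpha,y)\in\Psi\times\F_q$, and it contains the items $f$ with $f(\alpha)=y$. Thus there are $t=nq$ tests, and each item lies in $n$ of them. The tests containing a given item can be listed in time $\mathrm{poly}(t)$, so the design is \emph{strongly explicit}.

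In these terms, $g\notin S$ is covered if and only if for every $\alpha\in\Psi$ there is an $f\in S$ with $f(\alpha)=g(\alpha)$.

\section{Optimality of the Kautz-Singleton Construction}\label{sec:main}

Our main result concerns the noiseless model.

\begin{theorem}\label{thm:noiseless}
If $d<q$, the Kautz-Singleton construction with the cover decoder satisfies
\[
P_e\le N(d/q)^n
\]
in the noiseless model. In particular, if $\delta>0$, $q\ge4d$ and $n\ge(1+\delta)\ln N$, then $P_e\le N^{-\delta}$.
\end{theorem}

Theorem~\ref{thm:noiseless} is proved in Appendix~\ref{app:noiseless}. It implies \eqref{eq:old} for every $c_1\ge4$, whether the logarithm in the choice of $n$ is binary or natural. With $q=\Theta(d)$ and $n=\Theta(\log N)$, the number of tests is $\Theta(d\log N)$. The only restriction left on $d$ comes from the condition $n\le q$, without which the construction is not defined. It can be met whenever $d=\Omega(\log N)$.

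For the noisy model, put $\gamma=1/2-p$. The \emph{threshold decoder} declares an item defective when at least $(1/2+\gamma/4)n$ of its $n$ tests are positive. This is the modified cover decoder of \cite{ikwo}, with the same threshold.

\begin{theorem}\label{thm:noisy}
If $q\ge4d$, the Kautz-Singleton construction with the threshold decoder satisfies
\[
P_e\le Ne^{-9\gamma^2n/8}
\]
in the noisy model. In particular, if $\delta>0$ and $n\ge\frac{8}{9\gamma^2}(1+\delta)\ln N$, then $P_e\le N^{-\delta}$.
\end{theorem}

Theorem~\ref{thm:noisy} is proved in Appendix~\ref{app:noisy}. It contains \cite[Theorem 2]{ikwo}, which assumes in addition that $q\ge24d$, $n\ge40.57(1+\delta)\ln N$ and $d=\Omega(\log^2N)$, and concludes that $P_e\le N^{-\Omega(\log q)}+3N^{-\delta}$.

\section{Sharper Constant and Arbitrary Population Size}\label{sec:sharp}

To allow any $N\le q^k$, we keep only the first $N$ polynomials. Label the elements of $\F_q$ by the digits $0,\dots,q-1$. For $0\le i<N$, let item $i$ be the polynomial whose coefficient of $X^\ell$ is labeled by the digit of $q^\ell$ in the base-$q$ expansion of $i$. The tests are defined as before. We call this the \emph{truncated} construction. It is still strongly explicit.

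\begin{theorem}\label{thm:sharp}
Consider the truncated construction with the cover decoder in the noiseless model.
\begin{enumerate}
\item[(a)] If $\beta=\frac{N-1}{q(N-d)}$ is at most $1$, then
\begin{equation}\label{eq:sharp}
P_e\le N\bigl(1-(1-\beta)^d\bigr)^n .
\end{equation}
If $N=q^k$ and $d<q$, then \eqref{eq:sharp} also holds with $\beta=1/q$.
\item[(b)] Fix $\delta>0$, and let $N\to\infty$ with $(1+\delta)\ln N\le d=o(N)$. Let $q$ be the least prime with $q\ge d/\ln2$, and take $n=\lceil(1+\delta)\log_2N\rceil$ and $k=\lceil\log_qN\rceil$. Then
\[
t=\frac{1+\delta+o(1)}{\ln2}\,d\log_2N
\qquad\text{and}\qquad
P_e\le N^{-\delta+o(1)} .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp}. If all code symbols were independent and uniform, a given non-defective item would be covered with probability exactly $(1-(1-1/q)^d)^n$. The proof of part (a) shows that for the full RS code this probability is no larger.

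Part (b) covers $d=\Theta(N^\theta)$ for every $\theta\in(0,1)$. The results of \cite{ts} reach only $\theta=1/k$, and the first question in the conclusion of that paper asks about the other exponents. Table~\ref{tab} compares the noiseless results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Tests, divided by $d\log_2N$ & Range of $d$ & Population size\\
\hline
\cite{ikwo} & $4+\varepsilon$ & $\Omega(\log^2N)$ & $N=q^k$\\
\cite{ts} & $1/\ln2+\varepsilon$ & $\Omega(\log^2N)$ & $N=q^k$\\
Theorem~\ref{thm:noiseless} & $O(1)$ & $\Omega(\log N)$ & $N=q^k$\\
Theorem~\ref{thm:sharp} & $1/\ln2+\varepsilon$ & $(1+\varepsilon)\ln N\le d=o(N)$ & any $N$\\
\hline
\end{tabular}
\caption{Guarantees for the Kautz-Singleton construction under the cover decoder.}
\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

The closest works are \cite{ikwo} and \cite{ts}. We take from \cite{ikwo} the choice $q=\Theta(d)$, $n=\Theta(\log N)$, the plan of bounding the covering probability of one item directly, and the noisy threshold. Tran and Scarlett \cite{ts} keep the root-set approach of \cite{ikwo}, including its uniformity argument. They reach the constant $1/\ln2$, which matches random near-constant column weight designs under the cover decoder \cite{jas}, through a concentration inequality for self-bounding functions. They also suggest discarding codewords to handle other values of $N$, without analyzing this. In both papers the condition $d=\Omega(\log^2N)$ enters through the concentration step, which our proof does not have.

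Mazumdar \cite{maz} used the average distance of a code to obtain explicit designs with $O(d\log^2N/\log d)$ tests. Barg and Mazumdar \cite{barg} used the dual distance, which for RS codes expresses the fact that any $k$ symbols of a random codeword are independent. This gives them moments up to order $k$. Our inequality \eqref{eq:key} is one-sided, but it holds for sets of every size.

Covering probabilities for maximum distance separable (MDS) codes were studied earlier by Macula, Rykov and Yekhanin \cite{mry} and by Bassalygo and Rykov \cite{br}. The latter give an asymptotic bound on the decoding failure probability in a $q$-ary multiple-access channel. As we recall it, their bound already shows the threshold $d\approx q\ln2$ for full-length codes with $\log_2N\approx q$, and we claim no priority in that regime. We were not able to consult the full texts of these two papers.

The individual tools below are standard. The quantity $(d/q)^n$ is the usual covering bound for a \emph{random} $q$-ary code; see, for example, \cite{nr}. Counting the codewords with prescribed values on a set of coordinates is the first step in computing the weight distribution of an MDS code \cite[Ch.~11]{ms}. The derivation of a Chernoff bound from upper bounds on product moments, used in Appendix~\ref{app:noisy}, follows Panconesi and Srinivasan \cite{ps}. Our contribution is the observation that a union bound over assignments of points to defectives carries the random-code estimate over to RS codes with no loss.

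\section{Conclusion}\label{sec:conclusion}

The order-optimality of the Kautz-Singleton construction follows from one property. A random defective agrees with a fixed item on $a$ given points with probability at most $q^{-a}$, whatever the previously drawn defectives were. This property also gives the noisy theorem and the constant $1/\ln2$.

We have not treated $d=o(\log N)$, where RS codes with $q=\Theta(d)$ are too short. It would be interesting to apply the argument to longer algebraic codes in that range. We have also not revisited the fast decoding scheme of \cite{ikwo}, which is a separate recursion built on these matrices.

\appendix

\subsection{Proof of Theorem~\ref{thm:noiseless}}\label{app:noiseless}

Fix an item $g$ and condition on $g\notin S$. List $S$ in uniformly random order as $f_1,\dots,f_d$. Given $f_1,\dots,f_{j-1}$, the item $f_j$ is then uniform on the $N-j$ items other than $g,f_1,\dots,f_{j-1}$.

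For every $A\subseteq\Psi$ and every $j\le d$,
\begin{equation}\label{eq:key}
\Pr\bigl(f_j=g\text{ on }A\;\big|\;f_1,\dots,f_{j-1}\bigr)\le q^{-|A|}.
\end{equation}
Indeed, let $a=|A|$. The case $a=0$ is trivial. If $a\ge k$, the probability is zero, because distinct polynomials of degree less than $k$ agree at fewer than $k$ points. If $0<a<k$, then by interpolation exactly $N/q^a$ items agree with $g$ on $A$, and one of them is $g$ itself. Since $j\le d<q\le q^a$, the probability is at most
\[
\frac{N/q^a-1}{N-j}=q^{-a}\,\frac{N-q^a}{N-j}\le q^{-a}.
\]

If $g$ is covered, we can assign each point of $\Psi$ to a defective that agrees with $g$ there. This splits $\Psi$ into disjoint, possibly empty, sets $A_1,\dots,A_d$ such that $f_j=g$ on $A_j$ for every $j$. There are $d^n$ ways to split $\Psi$. By \eqref{eq:key} and the chain rule, each fixed splitting has this property with probability at most $\prod_jq^{-|A_j|}=q^{-n}$. So $g$ is covered with probability at most $(d/q)^n$, and a union bound over $g$ gives $P_e\le N(d/q)^n$. For $q\ge4d$ and $n\ge(1+\delta)\ln N$, this is at most $Ne^{-n}\le N^{-\delta}$. \qed

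\subsection{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

We use Hoeffding's lemma \cite{hoeffding}: for $\mu\in[0,1]$ and real $s$, we have $1+(e^s-1)\mu\le e^{s\mu+s^2/8}$. Suppose that a random variable $V$ satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{sV}\le\bigl(1+(e^s-1)\mu\bigr)^n\qquad\text{for all }s>0.
\end{equation}
Markov's inequality with $s=3\gamma$ then gives
\begin{equation}\label{eq:tail}
\Pr\bigl(V\ge(\mu+3\gamma/4)n\bigr)\le e^{n(s^2/8-3\gamma s/4)}=e^{-9\gamma^2n/8}.
\end{equation}
Fix an item $g$, and let $W$ be the number of its tests that are positive.

First condition on $g\in S$. Then $n-W$ is binomial with parameters $n$ and $p$, so it satisfies \eqref{eq:mgf} with $\mu=p$. The decoder misses $g$ only if $n-W>(1/2-\gamma/4)n=(p+3\gamma/4)n$. The probability of this is bounded by \eqref{eq:tail}.

Now condition on $g\notin S$. Let $C_\alpha$ be the indicator that some defective agrees with $g$ at $\alpha$. The splitting argument of Appendix~\ref{app:noiseless} applies to any $B\subseteq\Psi$ in place of $\Psi$, and gives
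\[
\E\prod_{\alpha\in B}C_\alpha\le(d/q)^{|B|}\le4^{-|B|}.
\]
Given $S$, the tests $(\alpha,g(\alpha))$ are positive independently, with probabilities $p+2\gamma C_\alpha$. Hence, for $s>0$,
\[
\E\,e^{sW}=\E\prod_{\alpha\in\Psi}\bigl(1+(e^s-1)(p+2\gamma C_\alpha)\bigr)
\le\bigl(1+(e^s-1)(p+\gamma/2)\bigr)^n .
\]
The inequality holds because the product expands into monomials $\prod_{\alpha\in B}C_\alpha$ with nonnegative coefficients, so each $C_\alpha$ may be replaced by $1/4$. Thus $W$ satisfies \eqref{eq:mgf} with $\mu=p+\gamma/2$. The decoder accepts $g$ only if $W\ge(1/2+\gamma/4)n=(\mu+3\gamma/4)n$, and the probability of this is again bounded by \eqref{eq:tail}.

Each item is therefore misclassified with probability at most $e^{-9\gamma^2n/8}$. Summing over the $N$ items proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\emph{Part (a).} Fix $g$, condition on $g\notin S$, and define $f_1,\dots,f_d$ as in Appendix~\ref{app:noiseless}. We first show that for all $A\subseteq\Psi$ and $j\le d$,
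\begin{equation}\label{eq:key2}
\Pr\bigl(f_j=g\text{ on }A\;\big|\;f_1,\dots,f_{j-1}\bigr)\le\beta^{|A|}.
\end{equation}
When $N=q^k$, $d<q$ and $\beta=1/q$, this is \eqref{eq:key}. In general, let $a=|A|\ge1$, and sort the items $i$ into $\lceil N/q^a\rceil$ blocks according to the value of $\lfloor i/q^a\rfloor$. Two items in the same block differ by a nonzero polynomial of degree less than $a$, so they cannot both agree with $g$ on $A$. Apart from $g$, at most $\lceil N/q^a\rceil-1\le(N-1)/q^a$ items therefore agree with $g$ on $A$. The probability in \eqref{eq:key2} is thus at most $q^{-a}\frac{N-1}{N-d}$. This is at most $\beta^a$, since $\frac{N-1}{N-d}\ge1$.

Let $U_j$ be the set of points of $\Psi$ at which none of $f_1,\dots,f_j$ agrees with $g$, so that $U_0=\Psi$. For $x\in[0,1]$, with the convention $0^0=1$,
\[
x^{|U_j|}=\prod_{\alpha\in U_{j-1}}\bigl(x+(1-x)\mathbf 1\{f_j(\alpha)=g(\alpha)\}\bigr).
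\]
Condition on $f_1,\dots,f_{j-1}$, which determine $U_{j-1}$. Expanding the product and applying \eqref{eq:key2} to each term gives
\[
\E\,x^{|U_j|}\le\E\,\bigl(x+(1-x)\beta\bigr)^{|U_{j-1}|}.
\]
The numbers $x_m=1-(1-\beta)^m$ lie in $[0,1]$ and satisfy $x_0=0$ and $x_{m+1}=x_m+(1-x_m)\beta$. Since $g$ is covered exactly when $U_d$ is empty,
\[
\Pr(g\text{ is covered})=\E\,x_0^{|U_d|}\le\E\,x_1^{|U_{d-1}|}\le\dots\le\E\,x_d^{|U_0|}=x_d^{\,n}.
\]
A union bound over $g$ gives \eqref{eq:sharp}.

\emph{Part (b).} The integer $q$ is at least $d/\ln2\ge(1+\delta)\log_2N$. So $k\le n\le q$, and the construction is defined. Since $d\to\infty$, the prime number theorem gives $q=(1+o(1))d/\ln2$, which yields the stated value of $t=nq$. Since $d=o(N)$, we have $\beta=(1+o(1))(\ln2)/d$, and hence $(1-\beta)^d\to1/2$. Part (a) now gives $P_e\le N(1/2+o(1))^n=N^{-\delta+o(1)}$. \qed

\begin{thebibliography}{99}

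\bibitem{dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{survey}
M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, no.~3--4, pp.~196--392, 2019.

\bibitem{ks}
W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, no.~4, pp.~363--377, 1964.

\bibitem{ikwo}
H.~A. Inan, P.~Kairouz, M.~Wootters, and A.~\"Ozg\"ur, ``On the optimality of the Kautz-Singleton construction in probabilistic group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, pp.~5592--5603, 2019. arXiv:1808.01457.

\bibitem{hr}
T.~Hartman and R.~Raz, ``On the distribution of the number of roots of polynomials and explicit weak designs,'' \emph{Random Structures \& Algorithms}, vol.~23, no.~3, pp.~235--263, 2003.

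\bibitem{bm}
R.~Bardenet and O.-A. Maillard, ``Concentration inequalities for sampling without replacement,'' \emph{Bernoulli}, vol.~21, no.~3, pp.~1361--1385, 2015.

\bibitem{ts}
T.-K. Tran and J.~Scarlett, ``Improved constants in the Kautz-Singleton construction for probabilistic group testing,'' arXiv:2611.25468, 2026.

\bibitem{jas}
O.~Johnson, M.~Aldridge, and J.~Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~707--723, 2019.

\bibitem{maz}
A.~Mazumdar, ``Nonadaptive group testing with random set of defectives,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, pp.~7522--7531, 2016.

\bibitem{barg}
A.~Barg and A.~Mazumdar, ``Group testing schemes from codes and designs,'' arXiv:1510.02873, 2015.

\bibitem{mry}
A.~J. Macula, V.~V. Rykov, and S.~Yekhanin, ``Trivial two-stage group testing for complexes using almost disjunct matrices,'' \emph{Discrete Appl. Math.}, vol.~137, no.~1, pp.~97--107, 2004.

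\bibitem{br}
L.~A. Bassalygo and V.~V. Rykov, ``Multiple-access hyperchannel,'' \emph{Probl. Inf. Transm.}, vol.~49, no.~4, pp.~299--307, 2013.

\bibitem{nr}
H.~Q. Ngo and A.~Rudra, ``Probabilistic upper bounds,'' lecture notes for CSE 709: Compressed Sensing and Group Testing, SUNY at Buffalo, 2011.

\bibitem{ms}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{ps}
A.~Panconesi and A.~Srinivasan, ``Randomized distributed edge coloring via an extension of the Chernoff-Hoeffding bounds,'' \emph{SIAM J. Comput.}, vol.~26, no.~2, pp.~350--368, 1997.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}
\end{document}
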